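# A Short Proof of Ergodicity for Stochastic Approximation Consensus over Markovian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Huang, Li, and Zhang: stochastic matrices $I+a_tB_{\theta_t}$ with the usual stochastic approximation step sizes have ergodic backward products with probability one, provided that the finite Markov chain $\theta_t$ is ergodic and the union graph has a spanning tree. The idea is to read the rescaled step size as the probability of making an update. A backward product then becomes an average of products of finitely many fixed matrices, to which an elementary contraction estimate applies. Mean square consensus under independent additive noise follows, as does a convergence rate for the products that is exponential in the sum of the step sizes. The method also covers irreducible periodic chains when $a_{t+1}=O(a_t)$.

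**Key words.** backward product, consensus, ergodicity, Markovian switch, random thinning, stochastic approximation

**AMS subject classifications.** 93E15, 60J10, 15B51

## 1. Introduction

Agents that average noisy measurements of their neighbors' states can suppress the noise by using decreasing step sizes [7, 10, 12]. Such algorithms are often analyzed by quadratic Lyapunov functions, which for switching directed networks usually calls for balanced weights. Huang [6] avoided this restriction by relating mean square consensus to ergodicity of the backward products of the coefficient matrices.

Huang, Li, and Zhang [8] took up the case of a network driven by a finite Markov chain $\{\theta_t\}$, with the algorithm

$$X_{t+1}=(I+a_tB_{\theta_t})X_t+a_tD_{\theta_t}W_t .$$

Their main result [8, Theorem 3.1] states that $\{I+a_tB_{\theta_t}\}$ has ergodic backward products with probability one if the chain is ergodic, the union graph has a spanning tree, $\sum a_t=\infty$, and $\sum a_t^2<\infty$. The difficulty is that the edge weights tend to zero while the waiting time for an edge may be unbounded. For $n$ agents and $N$ modes, their proof forms a second moment system of dimension $Nn^2$, separates its two time scales, reduces it to dimension $n^2$, and then applies earlier convergence and perturbation theorems.

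Our proof removes the step sizes from the matrices. For a small fixed $h>0$, write

$$I+a_tB_k=(1-q_t)I+q_tK_k,\qquad K_k=I+hB_k,\quad q_t=a_t/h. \tag{1.1}$$

The right-hand side is the mean effect of applying $K_k$ with probability $q_t$ and otherwise doing nothing. By convexity, it is enough to show that this randomized system reaches agreement. It uses only the fixed matrices $K_1,\dots,K_N$. Wherever the update times fall, a fixed number of successive updates has a fixed chance of activating the edges of a spanning tree in order, and this contracts the disagreement.

The complete argument is in section 4. Apart from the Markov property, the only fact it needs about the chain is that some power of the transition matrix is positive. It also avoids the ingredients of the general averaging method for stochastic approximation [11]: the stationary distribution, the stability of a mean dynamics, and estimates of the fluctuation about that mean. For ergodicity, square summability of the step sizes can be weakened to $a_t\to0$.

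Each part of the argument has precedents. Passing from a generator $B_k$ to $I+hB_k$ is the uniformization device of Jensen [9]. Step sizes are interpreted as Bernoulli probabilities in work on Krasnosel'skiĭ–Mann iterations [2, 3], and averaging is represented as the mean of a random copying process in [14]. The closest work on our auxiliary system is that of Shi, Anderson, and Johansson [16]. They let each node decide by its own Bernoulli trial whether to update, and prove consensus over arc-independent and mixing graph processes when the success probabilities have a divergent sum. Our system is a variant with one trial shared by all nodes. Lemma 4.1 is a block contraction argument of a familiar kind, going back to Hajnal [4]; see [1, Lemmas 3 and 5] for dependent random networks. The contribution here is to use (1.1) and convexity to reduce the theorem of [8] to such an argument. Markovian networks were studied earlier without step sizes in [13], and with balanced weights or a common Lyapunov function in [5]. No result of these papers is assumed in our proofs.

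We write $1_n$ for the vector of $n$ ones, $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, and $1_H$ for the indicator of an event $H$. A matrix $M$ has entries $M(i,j)$ and Frobenius norm $|M|$. Stochastic means row stochastic.

Section 2 describes the model. Section 3 states the ergodicity theorem and derives mean square consensus from it, and section 4 proves the theorem. Section 5 records the convergence rate, section 6 treats periodic chains, and section 7 concludes.

## 2. The Markovian switching model

**2.1. Graph preliminaries.** Let $n\ge2$, and let $B_1,\dots,B_N$ be $n\times n$ matrices with nonnegative off-diagonal entries and zero row sums. The digraph $G_k$ on $\{1,\dots,n\}$ has an edge from $j$ to $i\ne j$ exactly when $B_k(i,j)>0$. A digraph *contains a spanning tree* if some node, the root, has a directed path to every other node. Numbering the nodes in order of distance from the root, we can then arrange that the root is node 1 and that every node $i\ge2$ receives an edge from a node with a smaller number, called its parent.

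**2.2. The Markovian model.** Let $\theta=\{\theta_t,t\ge0\}$ be a Markov chain on $\{1,\dots,N\}$ with transition matrix $P_\theta$ and any initial distribution. Let $\{a_t,t\ge0\}$ be deterministic and nonnegative. As in [8], all matrices $I+a_tB_k$ are taken to be nonnegative, so that they are stochastic. The backward products are

$$\Psi_{t,s}=(I+a_{t-1}B_{\theta_{t-1}})\cdots(I+a_sB_{\theta_s}),\quad t>s,\qquad \Psi_{s,s}=I .$$

The assumptions of [8] are the following.

**(A1)** $\sum_t a_t=\infty$ and $\sum_t a_t^2<\infty$.

**(A2)** The chain $\theta$ is irreducible and aperiodic.

**(A3)** The union $\bigcup_{k=1}^NG_k$ contains a spanning tree.

We will mostly need only the following consequence of (A1).

**(A1′)** $\sum_ta_t=\infty$ and $a_t\to0$.

## 3. Ergodicity and stochastic approximation

The backward products are called *ergodic* if, for every $s$, the limit $\Psi_{\infty,s}=\lim_{t\to\infty}\Psi_{t,s}$ exists and has identical rows. The next theorem contains [8, Theorem 3.1].

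**Theorem 3.1.** *Under* (A1′), (A2), *and* (A3), *the backward products of $\{I+a_tB_{\theta_t},t\ge0\}$ are ergodic with probability one.*

The proof is given in section 4, which is independent of the rest of this section.

**3.1. Stochastic approximation.** Given constant matrices $D_1,\dots,D_N$, consider

$$X_{t+1}=(I+a_tB_{\theta_t})X_t+a_tD_{\theta_t}W_t,\qquad t\ge0. \tag{3.1}$$

**(A4)** The random vectors $W_t$ are independent with mean zero, the sequence $\{W_t\}$ is independent of $\theta$, $\sup_tE|W_t|^2<\infty$, and $E|X_0|^2<\infty$.

The following is [8, Theorem 3.4]. The passage from ergodicity to consensus is due to Huang [6]; we include a proof for completeness.

**Theorem 3.2.** *Under* (A1)–(A4), *algorithm* (3.1) *achieves mean square consensus: $E|X_t|^2<\infty$ for all $t$, and $E|X_t-x^*1_n|^2\to0$ for some random variable $x^*$.*

*Proof.* Set $\Psi_{t,s}=0$ for $t<s$. Iterating (3.1) gives

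$$X_t=\Psi_{t,0}X_0+\sum_{s\ge0}a_s\Psi_{t,s+1}D_{\theta_s}W_s. \tag{3.2}$$

Let $F_s$, $s\ge0$, be any bounded matrix functions of $\theta$. By (A4) and conditioning on $\theta$, the vectors $F_sD_{\theta_s}W_s$ are orthogonal in $L^2$ and have second moments at most $CE|F_s|^2$, where $C=\max_k|D_k|^2\sup_tE|W_t|^2$.

Stochastic matrices have norm at most $\sqrt n$, and $\sum a_s^2<\infty$. Thus (3.2) is square integrable for every $t$, and with $t=\infty$ it defines a vector $X_\infty\in L^2$. By Theorem 3.1, each term of $X_\infty$ is a multiple of $1_n$, so $X_\infty=x^*1_n$. Moreover,

$$E|X_t-X_\infty|^2\le2E|(\Psi_{t,0}-\Psi_{\infty,0})X_0|^2+2C\sum_{s\ge0}a_s^2\,E|\Psi_{t,s+1}-\Psi_{\infty,s+1}|^2 .$$

The right-hand side tends to zero by Theorem 3.1 and dominated convergence. ∎

## 4. The thinned dynamics

We measure disagreement by the convex function $d(x)=\max_ix_i-\min_ix_i$. For a stochastic matrix $A$, every entry of $Ax$ lies in $[\min_ix_i,\max_ix_i]$, so $d(Ax)\le d(x)$. If all entries in the first column of $A$ are at least $\epsilon$, then

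$$d(Ax)\le(1-\epsilon)d(x). \tag{4.1}$$

Indeed, $A-\epsilon1_ne_1^T$ is nonnegative with row sums $1-\epsilon$, and subtracting $\epsilon x_11_n$ from $Ax$ does not change $d$.

Fix $h>0$ so small that every $K_k=I+hB_k$ has a positive diagonal. These matrices are stochastic.

**Lemma 4.1.** *Assume* (A3). *For every integer $L\ge1$ and every $p\in(0,1]$ there is $\lambda\in(0,1)$ with the following property. If $m\ge0$ and the random variables $\eta_1,\dots,\eta_m\in\{1,\dots,N\}$ satisfy*

$$P(\eta_{j+L}=k\mid\eta_1,\dots,\eta_j)\ge p\qquad(0\le j\le m-L,\ \ 1\le k\le N), \tag{4.2}$$

*then $E\,d(K_{\eta_m}\cdots K_{\eta_1}x)\le2\lambda^md(x)$ for every $x\in\mathbb R^n$.*

*Proof.* Number the nodes of the union graph as in section 2.1. For $i\ge2$, choose $k_i$ such that $G_{k_i}$ contains the edge to $i$ from its parent. Let $\delta\in(0,1/2]$ be a lower bound for the positive entries of $K_1,\dots,K_N$, and put $b=(n-1)L$. For $0\le j\le m-b$, consider

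$$A=K_{\eta_{j+b}}\cdots K_{\eta_{j+1}},\qquad H=\{\eta_{j+(i-1)L}=k_i\ \text{ for } i=2,\dots,n\}.$$

Applying (4.2) $n-1$ times gives $P(H\mid\eta_1,\dots,\eta_j)\ge p^{n-1}$.

Let the factors of $A$ act on $e_1$ one at a time. A positive coordinate stays positive, because the diagonals are positive. On $H$, coordinate $i$ is positive after $(i-1)L$ factors: the last of these is $K_{k_i}$, and by induction the parent's coordinate is already positive. Hence on $H$ all entries of $Ae_1$ are positive, and therefore at least $\delta^b$.

By (4.1), $d(Ay)\le(1-\delta^b1_H)d(y)$ for all $y$. Taking $y=K_{\eta_j}\cdots K_{\eta_1}x$, we see that the nonincreasing sequence $f(j)=E\,d(K_{\eta_j}\cdots K_{\eta_1}x)$ satisfies

$$f(j+b)\le\rho f(j),\qquad\rho=1-p^{n-1}\delta^b\in[1/2,1).$$

So $f(m)\le\rho^{\lfloor m/b\rfloor}d(x)\le2\lambda^md(x)$ with $\lambda=\rho^{1/b}$. ∎

*Proof of Theorem* 3.1. Choose $s_0\ge1$ such that $q_t=a_t/h\le1$ for $t\ge s_0$. Fix $s\ge s_0$ and $x\in\mathbb R^n$.

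*Step* 1. On an enlarged probability space, take independent $\{0,1\}$-valued variables $\xi=\{\xi_u,u\ge s\}$, independent of $\theta$, with $P(\xi_u=1)=q_u$. With $K^0=I$ and $K^1=K$, define

$$Y_t=K_{\theta_{t-1}}^{\xi_{t-1}}\cdots K_{\theta_s}^{\xi_s}\,x .$$

Given $\theta$, the factors are independent, and by (1.1) their means are $I+a_uB_{\theta_u}$. Thus $\Psi_{t,s}x=E[Y_t\mid\theta]$, and convexity of $d$ gives

$$E\,d(\Psi_{t,s}x)\le E\,d(Y_t). \tag{4.3}$$

*Step* 2. An irreducible aperiodic finite stochastic matrix has a power with all entries positive [15]. So by (A2) there are $L\ge1$ and $p>0$ such that all entries of $P_\theta^L$ are at least $p$. The same holds for $P_\theta^r=P_\theta^{r-L}P_\theta^L$ whenever $r\ge L$.

Let $\sigma_1<\sigma_2<\cdots$ be the times $u\ge s$ with $\xi_u=1$. Put $\eta_j=\theta_{\sigma_j}$ and $\nu_t=\xi_s+\dots+\xi_{t-1}$, so that

$$Y_t=K_{\eta_{\nu_t}}\cdots K_{\eta_1}x .$$

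Now condition on $\xi$. This fixes $\nu_t$ and the times $\sigma_j$, and leaves the law of $\theta$ unchanged. Since $\sigma_L\ge L$ and $\sigma_{j+L}-\sigma_j\ge L$, the Markov property gives (4.2). Lemma 4.1 yields $E[d(Y_t)\mid\xi]\le2\lambda^{\nu_t}d(x)$. By (4.3) and the independence of the $\xi_u$,

$$E\,d(\Psi_{t,s}x)\le2d(x)\prod_{u=s}^{t-1}\bigl(1-(1-\lambda)q_u\bigr)\le2d(x)\exp\Bigl(-c\sum_{u=s}^{t-1}a_u\Bigr), \tag{4.4}$$

where $c=(1-\lambda)/h$. Hence $E\,d(\Psi_{t,s}x)\to0$.

*Step* 3. The intervals between the smallest and largest entries of $\Psi_{t,s}x$ are nested as $t$ increases. Their limiting length has mean zero, so with probability one they shrink to a point, and $\Psi_{t,s}x$ converges to a multiple of $1_n$. Apply this to the countably many pairs $(s,x)$ with $s\ge s_0$ and $x\in\{e_1,\dots,e_n\}$. For $s<s_0$, the product $\Psi_{t,s}=\Psi_{t,s_0}\Psi_{s_0,s}$ then also converges to a matrix with identical rows. ∎

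## 5. Convergence rate

Inequality (4.4) already contains a rate.

**Theorem 5.1.** *Under* (A1′), (A2), *and* (A3), *there is $c>0$ such that, for each fixed $s$,*

$$E|\Psi_{t,s}-\Psi_{\infty,s}|^2=O\Bigl(\exp\Bigl(-c\sum_{u=0}^{t-1}a_u\Bigr)\Bigr).$$

*Proof.* By the nesting in Step 3, each entry in column $i$ of $\Psi_{t,s}-\Psi_{\infty,s}$ has absolute value at most $d(\Psi_{t,s}e_i)\le1$. Therefore $|\Psi_{t,s}-\Psi_{\infty,s}|^2\le n\sum_id(\Psi_{t,s}e_i)$, and (4.4) gives the result for $s\ge s_0$. For $s<s_0$, use $\Psi_{t,s}-\Psi_{\infty,s}=(\Psi_{t,s_0}-\Psi_{\infty,s_0})\Psi_{s_0,s}$ and $|\Psi_{s_0,s}|\le\sqrt n$. ∎

*Remark* 1. For $a_t=t^{-\gamma}$ with $1/2<\gamma<1$, the bound is $O(\exp(-ct^{1-\gamma}/(1-\gamma)))$. This improves the bound $O(t^{1-2\gamma})$ of [8, Theorem 7.2(i)]. For $\gamma=1$ we obtain $O(t^{-c})$. Our $c$ may be small, so this does not recover the spectral exponent in [8, Theorem 7.2(ii)].

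## 6. Application to periodic chains

The last section of [8] asks what happens for an irreducible periodic chain. Some further hypothesis is needed. Take $n=N=2$, let $\theta_t=1$ for even $t$ and $\theta_t=2$ for odd $t$, and set

$$B_1=0,\qquad B_2=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad a_t=\begin{cases}1/(t+2),&t\text{ even},\\0,&t\text{ odd}.\end{cases}$$

Then (A1) and (A3) hold, but $\Psi_{t,s}=I$ for all $t\ge s$. The hypothesis below rules this out, and it holds for all nonincreasing step sizes.

**Theorem 6.1.** *Assume* (A1′) *and* (A3). *Suppose that $\theta$ is irreducible and that, for some $\kappa\ge1$, $a_{t+1}\le\kappa a_t$ for all large $t$. Then the backward products are ergodic with probability one. If* (A1) *and* (A4) *also hold, then* (3.1) *achieves mean square consensus.*

*Proof.* We keep the notation of section 4, taking $s_0$ so large that $q_t\le1/(2N)$ and $q_{t+1}\le\kappa q_t$ for $t\ge s_0$. Since $\sum q_t=\infty$, the second Borel–Cantelli lemma shows that almost surely $\nu_t\to\infty$, so all $\sigma_j$ are finite. Set $\sigma_0=s-1$. We will verify (4.2) with $L=1$, this time without conditioning on $\xi$.

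By irreducibility, the entries of $I+P_\theta+\dots+P_\theta^{N-1}$ are at least some $p_0>0$. Multiplying on the left by a power of $P_\theta$ gives the same bound for the sum of any $N$ consecutive powers.

Fix $j\ge0$ and condition on the values of $(\sigma_i,\theta_{\sigma_i})$, $0\le i\le j$, with $\sigma_j=u$ and $\theta_u=l$. This event involves $\xi$ and $\theta$ only up to time $u$. The conditional probability that $\eta_{j+1}=k$ is therefore

$$R=\sum_{r\ge1}w_rP_\theta^r(l,k),\qquad w_r=q_{u+r}\prod_{v=1}^{r-1}(1-q_{u+v}).$$

Here $\sum_rw_r=1$, $w_r\le1/(2N)$, and $w_{r+1}\le\kappa w_r$. Consequently,

$$NR\ge\sum_{i=0}^{N-1}\sum_{r\ge N}w_{r-i}P_\theta^{r-i}(l,k)\ge\kappa^{-N}\sum_{r\ge N}w_r\sum_{i=0}^{N-1}P_\theta^{r-i}(l,k)\ge\frac{p_0}{2\kappa^N}.$$

So (4.2) holds with $L=1$ and $p=p_0/(2N\kappa^N)$.

By Lemma 4.1, the nonincreasing sequence $d(K_{\eta_m}\cdots K_{\eta_1}x)$ tends to zero in mean, and hence almost surely. Since $\nu_t\to\infty$, we get $d(Y_t)\to0$ almost surely. Bounded convergence and (4.3) give $E\,d(\Psi_{t,s}x)\to0$, and Step 3 yields ergodicity. The proof of Theorem 3.2 uses (A2) only through ergodicity of the products, so it gives the last assertion. ∎

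## 7. Concluding remarks

Reading the step size as an update probability separates the assumptions of the ergodicity theorem. Divergence of $\sum a_t$ supplies the updates, ergodicity of the chain gives every mode a chance at sufficiently separated updates, and the spanning tree turns a suitable run of modes into a contraction. Square summability is needed only to control the additive noise. We have not revisited the token scheduled model of [8, section 8], in which the step sizes depend on the path of the chain.
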